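# The limits of sampling large acyclic digraphs from triangular matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Random directed acyclic graphs are commonly generated by filling a triangular matrix and permuting the node labels. Independent entries give a biased sample. The enumeration method of Kuipers and Moffa removes the bias by first deciding which law each column should follow, and here we determine how far this device can be simplified. Suppose that each column has a list of $s$ laws, and that the columns are drawn independently once a law has been chosen for each. Whatever the laws and the joint distribution of the choices, the total variation distance from uniformity on $n\ge 2s+4$ nodes is at least $1-2\exp(-n2^{-O(s^2)})$. Together with a matching construction, our bounds show that the least $s$ giving an error $\varepsilon\le 1/2$ is of order $\min\{n,\sqrt{\log(n/\varepsilon)}\}$. For fixed $s$, correcting the bias by rejection or resampling takes exponentially many draws. Finally we show that every order-modular distribution, of the kind used in order based inference for Bayesian networks, has exponentially small overlap with the uniform distribution.

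## 1 Introduction

Directed acyclic graphs (DAGs) describe the dependence structure of Bayesian networks. Distributions over DAGs enter statistics both as priors and as sources of test cases for structure learning. In either role it is convenient to order the nodes first, since each node can then choose its parents among its predecessors with no risk of a cycle. The price is that a DAG is counted once for every order compatible with it.

Kuipers and Moffa (2015) pointed out that changing the edge probability of a random triangular matrix cannot remove this bias entirely. They obtained an exactly uniform sample by drawing a sequence of layer sizes from the recursions of Robinson (1977), and only then filling the columns independently. For very large graphs they cut off the layer sizes and used a small fixed table, which makes the method approximate. Exact sampling has since been accelerated by Talvitie et al. (2019), and Gabryelski et al. (2026) reached the asymptotically optimal $n^2/2+o(n^2)$ random bits. These results concern the cost of sampling. They leave open how much dependence between the columns is really needed, and whether a better fixed table, or even well chosen independent columns, could serve for all $n$.

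The lower bounds we know of concern particular distributions. For independent entries with a fixed probability, Alon et al. (1994) proved that the logarithm of the number of compatible orders is asymptotically normal. One can deduce that with fair coins the distance from uniformity tends to 1. Several common generators are compared by Canon et al. (2019). In structure learning, the order-modular priors of Friedman and Koller (2003) and Koivisto and Sood (2004) are known to exclude the uniform one. This has prompted corrections (Eaton and Murphy 2007; Ellis and Wong 2008) and the move from orders to partitions (Kuipers and Moffa 2017).

We prove a lower bound for all samplers which choose one of $s$ laws for each column and then draw the columns independently. The laws may be arbitrary and vary with the position, and the choice among them may involve unlimited computation. A fixed error in total variation requires $s$ of order $\sqrt{\log n}$, and we construct a sampler of that order. The difficulty is that a sampler may share out the probability of each DAG among its orders as it pleases. We get around this by counting DAGs with signed weights whose total is always positive, but which can be tuned to cancel any $s$ given column laws. The step from small to large DAGs in this argument also gives an exponential bound for all order-modular distributions.

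## 2 Acyclic digraphs and triangular samplers

Let $a_n$ be the number of labelled DAGs on $n$ nodes and $U$ the uniform distribution on them. By Robinson (1973) and Stanley (1973),

$$\hat a_n=\frac{a_n}{n!\,2^{\binom n2}}=\Theta(q^{-n}),\qquad q=1.48\ldots \tag{1}$$

A node without parents is an *outpoint*, and $a_{n,k}$ counts the DAGs with $k$ of them. The ratio $a_{n,1}/a_n$ has a positive limit (Liskovets 1976). These are the only asymptotic results we import. Repeatedly removing all outpoints divides a DAG into *layers*. Under $U$ and given the layers, the parent sets are independent. Outside the first layer, each is uniform among the sets of earlier nodes which meet the preceding layer.

An *order* of a DAG is a listing of its nodes in which all arcs point forward. It turns the adjacency matrix into a strictly upper triangular one, whose column $i$ is the set of positions of the parents of the $i$-th node. A *triangular sampler* draws such a matrix and then labels the nodes in any way.

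We say that the sampler has $s$ *types* if it works in two stages. It first draws $(x_1,\dots,x_n)\in\{1,\dots,s\}^n$ from an arbitrary distribution. It then draws the columns independently, column $i$ from an arbitrary law $\beta_{i,x_i}$ on the subsets of $\{1,\dots,i-1\}$. Everything may depend on $n$.

Independent entries with any probabilities $p_{ij}$ need one type, as do independent columns with any laws. The method of Kuipers and Moffa (2015) with layers of size at most $K$ needs at most $K(K+1)$ types. There, the law of a column is fixed by the place of the node in its layer and the size of the preceding layer.

Our lower bound uses only a weaker property. A sampler has *rank* at most $s$ if, for each $i$, the conditional laws of column $i$ given all the other columns lie in a real vector space of dimension at most $s$. With $s$ types these conditional laws are mixtures of $\beta_{i,1},\dots,\beta_{i,s}$, so the rank is at most $s$.

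Errors are measured by the total variation distance $d$, and we call $1-d(P,Q)=\sum_G\min\{P(G),Q(G)\}$ the *overlap*. We use the standard inequalities

$$1-d(P,Q)\le\sum_G\sqrt{P(G)Q(G)}\le\sqrt{1-d(P,Q)^2}. \tag{2}$$

The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

## 3 Queue method

### 3.1 Ordering the nodes by their last parent

Given an order of a DAG, let $\lambda_i<i$ be the position of the last parent of the $i$-th node, with $\lambda_i=0$ for an outpoint. Let $\xi_l$ be the number of $i$ with $\lambda_i=l$. We call the order a *queue order* if $\lambda_1\le\dots\le\lambda_n$.

Queue orders arise from the sorting algorithm of Kahn (1962). List the outpoints in a uniformly random order. Then, for $l=1,2,\dots$, append in a uniformly random order all unlisted nodes whose parents are among the first $l$ listed. The process cannot stall, since the unlisted nodes always induce a graph with an outpoint. The nodes appended at step $l$ are exactly those with last parent $l$. The possible outputs are therefore the queue orders, and each has probability $1/\prod_l\xi_l!$.

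Apply this to a uniform DAG. Each pair consisting of a labelling and a triangular matrix with nondecreasing $\lambda$ then has probability

$$\frac{1}{a_n\prod_l\xi_l!}. \tag{3}$$

The labelling is thus uniform and independent of the matrix. Given $\lambda$ the columns are independent. Column $i$ is empty if $\lambda_i=0$, and otherwise has a 1 in position $\lambda_i$, fair bits before it and zeros after it. This is an exact sampler in which the type of column $i$ is its *gap* $g_i=i-\lambda_i$.

### 3.2 Truncating the gaps

If $g_i>s$, the $k=s+1$ nodes in positions $i-s,\dots,i$ have no arcs between them. The DAG then splits into three sets of sizes $j$, $k$ and $l=n-j-k$, with no arcs inside the middle set and only forward arcs between the sets. For given $j$, the fraction of DAGs with such a splitting is at most

$$\frac{n!}{j!\,k!\,l!}\,\frac{a_ja_l\,2^{jk+jl+kl}}{a_n}=\frac{\hat a_j\hat a_l}{\hat a_n\,k!\,2^{\binom k2}}\le C\,2^{-\binom k2},$$

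by (1) and because $q^k/k!$ is bounded. Summing over $j$ bounds the probability that some gap exceeds $s$. Conditioning (3) on the opposite event gives the following.

**Theorem 1.** *For all $n,s\ge1$ there is a triangular sampler with $s$ types whose distribution $P$ satisfies $d(P,U)\le Cn\,2^{-s(s+1)/2}$. It is exact when $s\ge n$.*

## 4 Non-uniformity on small DAGs

For the lower bound we first show that rank $s$ is not enough on $m=2s+2$ nodes. The test we build looks only at the number of parents of each node.

### 4.1 Weighting the numbers of parents

For a real function $\phi$ on $\{0,\dots,m-1\}$, put

$$\Phi(G)=\prod_v\phi(|\mathrm{pa}(v)|),\qquad F(i)=\sum_{j=0}^i\binom ij\phi(j),$$

where $\mathrm{pa}(v)$ is the parent set of $v$, and let $F(-1)=0$. The values $F(0),\dots,F(m-1)$ can be prescribed freely, since $\phi(j)$ is the $j$-th forward difference of $F$ at 0.

The columns with last parent $l$ have total weight $F(l)-F(l-1)$. The probabilities of the queue orders of each DAG sum to 1, so

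$$\sum_G\Phi(G)=m!\sum_\lambda\prod_{l=0}^{m-1}\frac{(F(l)-F(l-1))^{\xi_l}}{\xi_l!}.$$

Here $G$ runs over the labelled DAGs on $m$ nodes, and $\lambda$ over the nondecreasing sequences with $0\le\lambda_i<i$.

When $F$ is positive and increasing, the sum over $\lambda$ is the volume of the region $0<y_1<\dots<y_m$, $y_i\le F(i-1)$. To see this, divide the region according to the interval $(F(\lambda_i-1),F(\lambda_i)]$ containing each $y_i$. Hence

$$\sum_G\Phi(G)=m!\int_0^{F(0)}dy_1\int_{y_1}^{F(1)}dy_2\cdots\int_{y_{m-1}}^{F(m-1)}dy_m. \tag{4}$$

Both sides are polynomials in the values of $F$, so (4) holds for all real $F$ when the integrals are oriented. The integral is a Gončarov polynomial, and the volume computation is the known one for generalised parking functions (Stanley and Pitman 2002; Kung and Yan 2003). Priez (2015) uses such parking functions to count acyclic automata.

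### 4.2 Signed weights with a positive total

Let $r=s+1$, so that $m=2r$. For $z\in\mathbb R^r$ we make the upper limits in (4) agree in pairs,

$$F(2k-2)=F(2k-1)=z_1+\dots+z_k,\qquad 1\le k\le r,$$

and write $\phi_z$ and $\Phi_z$ for the resulting weights. The function $\phi_z$ is linear in $z$.

Two integrations with the same upper limit preserve positivity. Indeed, for all real $x$ and $y$ and any polynomial $h$,

$$\int_y^xdy'\int_{y'}^xh(y'')\,dy''=\frac{(x-y)^2}{2}\,\mathbb E\,h\big(x-B(x-y)\big),$$

where $B$ has density $2(1-b)$ on $[0,1]$. Applying this $r$ times to (4), with independent copies $B_k$ of $B$, gives

$$\sum_G\Phi_z(G)=\frac{m!}{2^r}\,\mathbb E\prod_{k=1}^rD_k^2,\qquad D_1=z_1,\quad D_{k+1}=z_{k+1}+B_kD_k. \tag{5}$$

The total is therefore positive whenever $z_1\neq0$, whatever the signs of the weights. Writing $\bar z_k=\max_{i\le k}|z_i|$, we show in Appendix A that

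$$\mathbb E\prod_{k=1}^rD_k^2\ge2^{-5r(r-1)}\prod_{k=1}^r\bar z_k^{\,2}. \tag{6}$$

The same product controls each individual weight. We have $\phi_z(0)=z_1$. For $j\ge1$, the value $\phi_z(j)$ is a difference of order $j-1$ of the increments $F(i)-F(i-1)$ with $1\le i\le j$. These increments are 0 for odd $i$ and $z_{i/2+1}$ for even $i$. In any order of a DAG the $i$-th node has at most $i-1$ parents, so its factor in $\Phi_z$ has absolute value at most

$$2^{i-1}\,\bar z_{\lceil i/2\rceil}. \tag{7}$$

For $z_1\ne0$ the function

$$\Psi_z=\frac{\Phi_z}{2^{\binom m2}\prod_k\bar z_k^{\,2}}$$

thus takes values in $[-1,1]$. From (5), (6) and $a_m\le m!\,2^{\binom m2}$, its mean over uniform DAGs satisfies

$$\mathbb E_U\Psi_z\ge2^{-r-5r(r-1)-2r(2r-1)}=2^{-9r^2+6r}. \tag{8}$$

This bound does not depend on $z$, however small $z_1\ne0$ may be.

### 4.3 Cancelling the last column

Now take a random $m\times m$ triangular matrix. Suppose that the conditional laws of its last column $R$, given the other columns, lie in a space $V$ of dimension at most $s$. The conditions

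$$\sum_R\beta(R)\,\phi_z(|R|)=0\qquad\text{for all }\beta\in V$$

amount to at most $s$ homogeneous linear equations in $s+1$ unknowns. They have a real solution $z^*\ne0$.

Since $z_1^*$ may vanish, put $z=z^*+\tau(1,0,\dots,0)$ and let $\tau\to0$ through values with $z_1\ne0$. The perturbation adds $\tau$ to $\phi(0)$ and leaves the other values unchanged. The conditional mean of $\phi_z(|R|)$ is then at most $|\tau|$ in absolute value. Bounding the other $m-1$ factors by (7) gives

$$|\mathbb E\,\Psi_z|\le\frac{|\tau|}{2^{m-1}\bar z_r}\longrightarrow0.$$

The function $\Psi_z$ ignores the labels and is bounded by 1. Comparing with (8), the isomorphism class of our random DAG is at total variation distance at least

$$\delta_s=2^{-9(s+1)^2} \tag{9}$$

from the isomorphism class of a uniform labelled DAG on $2s+2$ nodes.

### 4.4 Illustration with independent columns

For $s=1$ we have four nodes, and $\phi_z$ takes the values $z_1,\,0,\,z_2,\,-2z_2$. Only DAGs in which no node has exactly one parent contribute.

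| numbers of parents | 0,0,0,0 | 0,0,0,2 | 0,0,0,3 | 0,0,2,2 | 0,0,2,3 |
|---|---|---|---|---|---|
| number of DAGs | 1 | 12 | 4 | 30 | 12 |

Their total weight is $z_1^2(z_1^2+4z_1z_2+6z_2^2)$, in agreement with (5). With independent columns, the mean of $\Phi_z$ would be a product of four real linear forms in $z$. The quadratic factor is positive definite, so no such product can match it.

## 5 Non-uniformity on large DAGs

### 5.1 Framed blocks

To repeat the test we need pieces of a large DAG which occupy the same positions in all of its orders. As in Alon et al. (1994), a *post* is a node of which every other node is an ancestor or a descendant. Its position is the same in every order.

Fix $m\ge1$, let $M=m+2$, and divide the first $M\lfloor n/M\rfloor$ positions into consecutive *blocks* of length $M$. The $m$ inner positions of a block form its *window*. We call a block *framed* if

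- its first and last positions hold posts $\alpha$ and $\omega$, and
- each node $v$ of its window has arcs $\alpha\to v\to\omega$.

The set $S$ of framed blocks, and the nodes in their windows, do not depend on the order chosen.

Framed blocks have a *replacement property*. Change the parents of the nodes in a framed window in any way which keeps $\alpha$ as a parent, takes the other parents from the window or from before $\alpha$, and leaves the window acyclic. Then $S$ and the node sets of the framed windows are unchanged, as are the graphs induced on the other framed windows.

To check this, note that paths ending at or before $\alpha$ are unaffected, and so are paths starting at or after $\omega$. The arcs $\alpha\to v\to\omega$ remain. Ancestry can therefore change only between two nodes of the window. The posts outside the window stay the same, and so do the arcs within the other blocks.

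In particular, let the *outline* of a DAG be what remains after deleting the arcs inside its framed windows. The DAGs with a given outline are obtained by filling those windows with arbitrary DAGs. Under $U$ and given the outline, the framed windows are therefore independent uniform DAGs on $m$ nodes.

Framed blocks are also plentiful. In Appendix B we find an absolute constant $\gamma\in(0,1)$ such that, for $n\ge M$ and $0\le\eta\le1$,

$$\mathbb E_U(1-\eta)^{|S|}\le\min\left\{1-\eta\gamma^M,\;4\exp(-\eta\gamma^Mn)\right\}. \tag{10}$$

### 5.2 Accumulating the bias

We observe a DAG in one of two ways. We record either $\Gamma=S$ followed by the isomorphism classes of the framed windows, or the outline $\Gamma$ followed by the labelled framed windows. In both cases the windows are independent under $U$ given $\Gamma$.

Let $P$ be another distribution on DAGs. Suppose that the conditional law of each window under $P$, given $\Gamma$ and the earlier windows, is always at distance at least $\delta$ from its conditional law under $U$. Apply the first inequality of (2) to the whole observation. Then sum out the windows from last to first, using the second inequality each time. With Cauchy–Schwarz this gives

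$$1-d(P,U)\le\sum_\Gamma\sqrt{P(\Gamma)U(\Gamma)}\,(1-\delta^2)^{|S|/2}\le\left(\mathbb E_U(1-\delta^2)^{|S|}\right)^{1/2}.$$

By (10), for $n\ge M$,

$$d(P,U)\ge\max\{\kappa,\;1-2e^{-\kappa n}\},\qquad\kappa=\tfrac12\delta^2\gamma^M. \tag{11}$$

No independence between the windows is needed under $P$.

### 5.3 The optimal number of types

Let $P$ come from a triangular sampler of rank at most $s$. Take $m=2s+2$ and the first kind of observation, which does not involve the labels. Let $E$ be an event of positive probability which specifies $S$ and the classes of the framed windows before some block in $S$. Let $\alpha$ be the first position of that block and $t$ the last position of its window.

The event $E$ requires the arc $\alpha\to t$. By the replacement property it depends on column $t$ in no other way. Conditioning on $E$ and on all the other columns therefore has a simple effect: the conditional law $\beta$ of column $t$ is further conditioned to contain $\alpha$. The part $R$ of the column inside the window then has a law proportional to

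$$\beta'(R)=\beta\{\text{columns which contain }\alpha\text{ and meet the window in }R\}.$$

The map $\beta\mapsto\beta'$ is linear, so these laws lie in a fixed space of dimension at most $s$. So do their averages, and in particular the laws of $R$ given $E$ and the rest of the matrix inside the window. Section 4.3 thus applies to the window conditioned on $E$. We may use (11) with $\delta=\delta_s$ and $M=2s+4$, which proves our main result.

**Theorem 2.** *There is an absolute constant $C$ such that, with $\kappa_s=2^{-18s^2-Cs}$, every triangular sampler of rank at most $s$ on $n\ge2s+4$ nodes has a distribution $P$ with*

$$d(P,U)\ge\max\{\kappa_s,\;1-2e^{-\kappa_sn}\}.$$

*In particular this holds for every sampler with $s$ types.*

Let $s(n,\varepsilon)$ be the least number of types with which the error can be made at most $\varepsilon$. Take $n\ge2$, $0\le\varepsilon\le1/2$ and $s=s(n,\varepsilon)$. If $n<2s+4$ then $s\ge n/6$. Otherwise Theorem 2 gives $\kappa_s\le\varepsilon$ and $\kappa_sn\le\log4$, so that $\kappa_s^2\le(\varepsilon/n)\log4$. Together with Theorem 1,

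$$s(n,\varepsilon)=\Theta\left(\min\left\{n,\sqrt{\log(n/\varepsilon)}\right\}\right), \tag{12}$$

where the minimum is read as $n$ for exact sampling. For each fixed $\varepsilon\in(0,1)$ the two theorems give, as $n\to\infty$,

$$\left(\tfrac1{18}-o(1)\right)\log_2n\le s(n,\varepsilon)^2\le(2+o(1))\log_2n. \tag{13}$$

Reversing all arcs preserves $U$, so the same bounds hold for samplers which draw children instead of parents.

## 6 Consequences and variations

### 6.1 Rejection and resampling

A biased sampler might still be useful as a proposal. Consider any procedure which draws independent DAGs from $P$, stops after $T$ draws and returns one of them. Rejection sampling and importance resampling have this form. The event $T\ge i$ is independent of the $i$-th draw, so the output law $P'$ satisfies $P'(G)\le P(G)\,\mathbb ET$ for every $G$.

The overlap with $U$ therefore grows by a factor of at most $\mathbb ET$. Under the assumptions of Theorem 2, an error of at most $1/2$ requires

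$$\mathbb ET\ge\tfrac14e^{\kappa_sn}. \tag{14}$$

For fixed $s$ this is exponential in $n$, even if the exact importance weights are supplied free of charge.

### 6.2 Limited memory

Suppose that a sampler writes the columns from left to right and retains only one of $W$ states between columns. Its behaviour may depend freely on $n$ and on the position. This is a columnwise version of the model of Chattopadhyay et al. (2022).

Given all the states, the columns are independent, and the law of each depends only on the states just before and after it. The sampler thus has $W^2$ types. By (13), a fixed error $\varepsilon\in(0,1)$ requires at least $\frac14\log_2\log n-O(1)$ bits of memory.

Conversely, consider the sampler of Theorem 1. Let $t_i\le g_i\le s$ be the number of $j\le i$ with $\lambda_j=\lambda_i$. By (3) a sequence of gaps has weight $\prod_i2^{\max(\lambda_i-1,0)}/t_i$, and the constraints on it involve only consecutive pairs $(g_i,t_i)$. These pairs therefore form a position dependent Markov chain with at most $s^2$ states. So $\log_2\log n+O(1)$ bits suffice, and the optimal memory for a fixed error is $\Theta(\log\log n)$ bits.

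### 6.3 Order based distributions

In structure learning the weights are attached to labels rather than positions. Consider any distribution of the form

$$P(G)\propto\prod_vf_v(\mathrm{pa}(v))\sum_{\sigma\text{ an order of }G}\rho(\sigma), \tag{15}$$

where the $f_v$ and $\rho$ are arbitrary nonnegative functions. Order-modular distributions are the special case in which $\rho$ also factorises over the nodes.

We start with three nodes, where there are 25 DAGs. Suppose that each has probability within one per cent of $1/25$. The complete DAGs show that $\rho$ is positive. Normalise it to a probability, and let $\rho_{ij}$ be the probability that $i$ precedes $j$. Naming each DAG by its arcs, for distinct $i,j,k$ we have

$$\frac{\rho(ijk)}{\rho_{ij}\rho_{jk}}=\frac{P(i\to j\to k)\,P(\emptyset)}{P(i\to j)\,P(j\to k)}\ge\left(\frac{0.99}{1.01}\right)^2>\frac{24}{25}.$$

It follows that

$$\rho_{ki}\ge\rho(jki)+\rho(kij)\ge\tfrac{24}{25}\,\rho_{ki}\,(\rho_{jk}+\rho_{ij}),$$

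so $\rho_{ij}+\rho_{jk}\le25/24$. The reversed triple gives $\rho_{ij}+\rho_{jk}\ge23/24$. Hence

$$2\rho_{ij}=(\rho_{ij}+\rho_{jk})+(\rho_{ki}+\rho_{ij})-(\rho_{jk}+\rho_{ki})\ge\tfrac78.$$

The six orders would then have total probability at least $6\cdot\frac{24}{25}\cdot(\frac7{16})^2>1$. This contradiction shows that on three nodes every distribution (15) is at distance at least $1/2500$ from uniformity.

For general $n$ we take $m=3$ and the second kind of observation in Section 5.2. The orders of $G$ are the orders of its outline which also respect each framed window. Fix the outline and the earlier windows, and sum (15) over the later windows. The result again has the form (15) on the three nodes of the current window. Their parents outside the window are fixed and can be absorbed into the $f_v$. All remaining factors combine into a nonnegative weight on the six orders of the window. So (11) applies with $\delta=1/2500$ and $M=5$.

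**Theorem 3.** *There is an absolute constant $c>0$ such that every distribution $P$ of the form (15) on $n\ge5$ nodes satisfies $d(P,U)\ge1-2e^{-cn}$.*

The bound (14) follows for these proposals too, with $c$ in place of $\kappa_s$.

### 6.4 Laws depending on the whole order

Theorems 2 and 3 do not extend to all distributions with independent parent sets given the labelled order. An example comes from the lexicographic normal form of Anisimov and Knuth (1979).

An order $\sigma$ is the lexicographically first order of $G$ exactly when, for all $j<i$ with $\sigma_j>\sigma_i$, the node $\sigma_i$ has a parent in position $j$ or later. This is a separate condition on each parent set. The parent sets of a uniform DAG are therefore independent given its first order. The law of each depends on the distance back to the last larger label, so the number of types is unbounded, as Theorem 2 requires.

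## 7 Conclusions

Some coordination between the columns, as provided by the layers of Kuipers and Moffa (2015), is necessary for even a rough approximation to uniformity on large DAGs. No fixed number of column laws will do. For a fixed error the number needed is of order $\sqrt{\log n}$, and ordering the nodes by their last parent attains it. Order-modular distributions are likewise exponentially far from uniform, however their weights are tuned.

These bounds concern the structure of a sampler and, apart from (14), say nothing about running time. The rates $\kappa_s$ and $c$ which we obtain are very small, so they do not call into question the accuracy of truncated tables at practical sizes. Theorem 3 compares a distribution with the uniform one, and makes no claim about the bias of a posterior once the data are informative. Finally, (13) determines the optimal number of types only within a factor of 6, and we do not know the correct constant.

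## Appendix A: Lower bound on the signed count

We prove (6). If $z_1=0$ the right side vanishes, so assume $z_1\ne0$. For real $a$ and $b$, not both zero, we claim that

$$\mathbb E\log|a+bB|\ge\log\max\{|a|,|b|\}-5\log2. \tag{16}$$

If $|a|\ge2|b|$ this follows from $|a+bB|\ge|a|/2$. Otherwise $|b|\ge\frac12\max\{|a|,|b|\}$. The density of $B$ is at most 2, so $\Pr(|a/b+B|<x)\le4x$. Thus $|a/b+B|$ stochastically dominates a uniform variable on $[0,1/4]$, whose logarithm has mean $-\log(4e)$. Since $8e<2^5$, the claim follows.

Applying (16) conditionally on $D_k$ gives

$$\mathbb E\log|D_{k+1}|\ge\max\{\log|z_{k+1}|,\;\mathbb E\log|D_k|\}-5\log2.$$

By induction, $\mathbb E\log|D_k|\ge\log\bar z_k-5(k-1)\log2$. Jensen's inequality now yields

$$\mathbb E\prod_kD_k^2\ge\exp\Big(2\sum_k\mathbb E\log|D_k|\Big)\ge2^{-5r(r-1)}\prod_k\bar z_k^{\,2}.$$

## Appendix B: The number of framed blocks

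We prove (10) by revealing a uniform DAG one layer at a time, together with the arcs entering that layer. Let $I$ be the number of layers. By step $j$, for $0\le j<I$, we mean the moment at which $j$ layers are known.

*Layer sizes.* Suppose that $N$ nodes remain and that the last layer has size $k'$. Counting completions shows that the next layer has size $k$ with probability proportional to $a_{N,k}(1-2^{-k'})^k$. For the first layer the second factor is absent. That factor decreases with $k$, so the size is stochastically at most the number of outpoints of a uniform DAG on $N$ nodes.

Now $a_{N,1}/a_N$ is positive and has a positive limit, while (1) gives

$$\frac{a_{N,k}}{a_N}\le\binom Nk\frac{2^{k(N-k)}a_{N-k}}{a_N}\le\frac{Cq^k}{k!}.$$

Whatever has been revealed, the next size $k$ therefore satisfies $\Pr(k=1)\ge c_0$ and $\mathbb E\,e^k\le C_1$. The sizes sum to $n$. With $c_1=1/(2\log C_1)$, Markov's inequality applied to the first $\lfloor c_1n\rfloor$ layers gives

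$$\Pr(I\le c_1n)\le C_1^{c_1n}e^{-n}=e^{-n/2}. \tag{17}$$

*Childless nodes.* Let $X_j$ count the revealed nodes with no revealed child at step $j$. They include all of layer $j$. Let $Y_j$ count those among them which are parents of the node with the smallest label in layer $j+1$.

The parent set of that node is uniform subject to meeting layer $j$, so $Y_j$ stochastically dominates a Binomial$(X_j,1/2)$ variable. Given the past,

$$\mathbb E\,e^{-Y_j}\le\left(\frac{1+e^{-1}}2\right)^{X_j}\le e^{-X_j/3}.$$

This also holds for $j=0$, where $X_0=Y_0=0$. Hence $\exp\sum_j(X_j/3-Y_j)$ has mean at most 1. Each node is counted by at most one $Y_j$, so $\sum_jY_j\le n$ and

$$\Pr\Big(\sum_jX_j\ge6n\Big)\le e^{-n}. \tag{18}$$

*Trials.* Put $C_2=12/c_1$. Call a step *eligible* if $X_j\le C_2$ and at least $2M$ nodes remain. At the first eligible step we start a trial lasting $2M$ layers, or until the nodes run out. We start another at the first eligible step once that trial is over, and so on. A trial succeeds if

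- its $2M$ layers are single nodes,
- the first of these receives arcs from all $X_j$ childless nodes, and
- the first block contained in these $2M$ positions has all its arcs $\alpha\to v\to\omega$.

A node which forms a layer by itself is an ancestor of every node in the later layers. In a successful trial the first node is also a descendant of every earlier node. All $2M$ nodes are therefore posts, and the block is framed. Different successes give different blocks.

Any $i$ prescribed arcs from earlier layers into a new node are present with conditional probability at least $2^{-i}$. Each trial thus succeeds with conditional probability at least

$$p=c_0^{2M}\,2^{-C_2-2M}.$$

Outside the events in (17) and (18), fewer than $c_1n/2$ steps have $X_j>C_2$. At most $2M$ steps have too few nodes left. At least $c_1n/2-2M$ steps are then eligible, so at least $c_1n/(4M)-1$ trials take place.

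The quantity $(1-\eta)^{\text{successes}}(1-\eta p)^{-\text{trials}}$ is a supermartingale along the trials, so its final value has mean at most 1. Consequently

$$\mathbb E_U(1-\eta)^{|S|}\le(1-\eta p)^{c_1n/(4M)-1}+e^{-n/2}+e^{-n}.$$

Choose $\gamma>0$ so that $\gamma^M\le\min\{p,\;pc_1/(4M)\}$ for all $M\ge3$. Since $p\le1/2$, the right side is at most $4\exp(-\eta\gamma^Mn)$.

Finally, for any $n\ge M$, the first $M$ layers are single nodes which frame the first block with probability at least $p$. This gives the other bound in (10).
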